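\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand\G{\mathcal{G}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\cost{\mathrm{cost}}
\newcommand\TV{\mathrm{TV}}
\newcommand\E{\mathbb{E}}

\begin{document}

\title{Approximate Strong Equilibria in the Aspnes Inoculation Model with Cost Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study coalitions in the cost-sharing version of the Aspnes inoculation game. For every network of $n$ nodes and every $0<\varepsilon\le 1$, we find payments of social cost at most $1+\varepsilon$ times the optimum from which no coalition can lower the costs of all its members by more than a factor $O(2^{\log^* n}/\varepsilon)$. When nodes may suffer different losses from infection, the dependence on $n$ cannot be removed: some networks require a factor $\Omega(\log\log^* n)$, whatever the social cost.
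\end{abstract}

\section{Introduction}
In the inoculation game of Aspnes, Chang and Yampolskiy \cite{Aspnes}, the players are the $n$ nodes of a connected undirected graph $\G$ with node set $V$. A set $I\subseteq V$ is inoculated. A virus then starts at a random node and spreads through $\G_I$, the graph obtained by deleting $I$.

Following Kumar et al.\ \cite{Kumar}, we allow the nodes to differ. Inoculating $v$ costs $C_v>0$, an infection causes $v$ a loss $L_v>0$, and the virus starts at $v$ with probability $w_v$. The \emph{uniform} model of \cite{Aspnes} has $C_v=C$, $L_v=L$ and $w_v=1/n$. For any vector indexed by nodes we use notation such as $C(S)=\sum_{v\in S}C_v$. Node $i$ is infected with probability $k_i(I)$, the $w$-weight of its connected component in $\G_I$, where $k_i(I)=0$ for $i\in I$. The social cost of $I$ is
\[
\cost(I)=C(I)+Z(I),\qquad Z(I)=\sum_i L_ik_i(I),
\]
and its minimum is denoted $\OPT$.

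If each node decides on its own inoculation and pays for it, a Nash equilibrium can cost $\Omega(n)\cdot\OPT$ \cite{Aspnes}. Friendship \cite{Meier} and altruism \cite{Chen} have been studied as remedies, but these change what the players want. Collins \cite{Collins} kept the players selfish and let them pay toward each other's inoculation. He showed that on a cycle this improves the best equilibrium by a factor of order $\sqrt n$.

Cost sharing does not remove the bad equilibria, and neither does coordination alone. Consider a uniform star with $C=2L$. If nobody is inoculated the social cost is $nL$, while $\OPT<3L$. With cost sharing, no single node wants to leave this state. Without cost sharing, no coalition does, since one of its members would have to pay $2L$.

We show that the two remedies together work on every network, provided stability is approximate. Call a profile of payments \emph{$\alpha$-strong} if no coalition can lower the cost of each member by more than a factor $\alpha$. It is easy to see that every such profile costs at most $\alpha\cdot\OPT$ (Theorem~\ref{Th:criterion}). The real question is how small $\alpha$ can be if one is to exist. We prove that $\alpha=O(2^{\log^* n})$ always suffices, where $\log^*$ is the iterated logarithm (Theorem~\ref{Th:exist}). We also prove that, when the losses may differ, no constant suffices (Theorem~\ref{Th:lower}). So the worst-case factor is unbounded, yet it grows more slowly than any fixed iterate of the logarithm. In the uniform model the upper bound applies, but we do not know whether a constant suffices.

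\section{Cost Sharing and Coalitions}
As in \cite{Collins}, node $i$ chooses a payment $a^i_j\ge0$ for each node $j$, and the inoculated set is $I=\{j:\sum_ia^i_j\ge C_j\}$. The cost of node $i$ is
\[
c_i=a^i(V)+L_ik_i(I),
\]
and the social cost of the profile is $\sum_ic_i$. All strategies are pure. For $\alpha\ge1$, the profile is an \emph{$\alpha$-strong equilibrium} if no nonempty set of nodes can change its payments so that each member $i$ has cost less than $c_i/\alpha$. The other nodes keep their payments, so a coalition may shelter behind inoculations that outsiders have bought.

Strong equilibria are due to Aumann \cite{Aumann}. They were studied in network design by Epstein, Feldman and Mansour \cite{Epstein}, and in approximate form by Albers \cite{Albers}. The closest work is that of Hoefer \cite{Hoefer} on covering, connection and cutting games with arbitrary cost sharing. He shows that their strong equilibria are socially optimal. He obtains existence from linear programs with integral optima, and approximate existence for covering and facility location. We know of no earlier results on coalitions in the cost-sharing inoculation game. The last statement of the next theorem is the analogue of Hoefer's optimality result.

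Given a profile, remove any waste by setting $\bar a^i_j=C_ja^i_j/\sum_ua^u_j$ for $j\in I$, and $\bar a^i_j=0$ otherwise. Write $y^+=\max(y,0)$.

\begin{theorem}\label{Th:criterion}
Every $\alpha$-strong equilibrium satisfies
\begin{equation}\label{eq:criterion}
\sum_i\Bigl(\frac{c_i}{\alpha}-L_ik_i(J)-\bar a^i(J)\Bigr)^+\le C(J\setminus I)\qquad\text{for all }J\subseteq V .
\end{equation}
Conversely, a profile with $a=\bar a$ that satisfies (\ref{eq:criterion}) is $\alpha$-strong. Every $\alpha$-strong equilibrium has social cost at most $\alpha\cdot\OPT$.
\end{theorem}
\begin{proof}
Suppose (\ref{eq:criterion}) fails for $J$, and let $T$ be the set of nodes whose terms are positive. Let each $i\in T$ pay $\bar a^i_j$ for $j\in J\cap I$, a share of $C(J\setminus I)$ proportional to its term, and nothing else. Then all of $J$ is inoculated. Each share is smaller than the corresponding term, so each $i\in T$ has cost less than $c_i/\alpha$.

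Conversely, suppose $a=\bar a$ and a coalition $T$ has a deviation that violates the definition, with inoculated set $J$. It must pay at least $C(J\setminus I)+\sum_{i\in T}a^i(J)$. Summing the members' new costs contradicts (\ref{eq:criterion}).

Finally, (\ref{eq:criterion}) gives $\sum_ic_i/\alpha\le Z(J)+C(J\cap I)+C(J\setminus I)=\cost(J)$ for every $J$. \qed
\end{proof}

Some approximation is necessary even on a uniform cycle. Take $n=4$, $L=4$ and $C=13/2$. The only optimal sets are the two pairs of opposite nodes, of cost $15$, so a $1$-strong equilibrium must inoculate such a pair. Neither node of the pair would pay for the other. Each of them could therefore secure cost at most $3$ by paying nothing, and each of the other two nodes could secure $4$. These bounds add up to only $14$.

\section{Existence}
We will draw paths from each player to inoculated nodes, and make the player pay for the inoculated nodes along them. A coalition that stops paying must either cut its paths at its own expense or accept a much larger component. Two lemmas supply the paths.

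Given node lengths $x_v\ge0$, give each edge $uv$ length $(x_u+x_v)/2$. Let $d$ be the resulting distance, and let $B(v,r)=\{u:d(u,v)\le r\}$. The first lemma adapts a recursion used for private quasi-concave optimization and interior points \cite{Beimel,Bun}. The rate $2^{\log^*n}$ is also familiar from that setting \cite{Cohen}.

\begin{lemma}\label{Le:cut}
There is a number $g=O(2^{\log^*n})$, $g\ge1$, with the following property. For all lengths $x$ and all $z\in\mathbb R^V$ there is a random set $X$, with $\Pr[v\in X]\le gx_v$ for every $v$, such that
\[
z_u\ge\min\{z_j:j\in B(v,1/4)\}
\]
whenever $u$ and $v$ lie in the same component of $\G_X$.
\end{lemma}
\begin{proof}
In this proof we allow any graph, and any pseudometric $d$ with $d(u,v)\le(x_u+x_v)/2$ on edges. Call $g$ \emph{admissible for $m$} if, for every $\rho>0$ and $z:V\to\{0,\dots,m-1\}$, there are a random set $X$ and integer labels $h(v)$, $v\notin X$, such that
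\begin{itemize}
\item $\Pr[v\in X]\le gx_v/\rho$;
\item $h$ is constant on each component of $\G_X$;
\item $h(v)$ lies between the least and greatest values of $z$ on $B(v,\rho)$.
\end{itemize}
By relabelling, the values may be taken from any ordered set of size at most $m$.

First, $m-1$ is admissible for $m$. Let $f_\ell(v)$ be the distance from $v$ to $\{u:z_u\le\ell\}$, and choose $\theta$ uniformly from $(0,\rho)$. Put $v$ in $X$ if $|f_\ell(v)-\theta|\le x_v/2$ for some $\ell<m-1$, and let $h(v)$ be the minimum of $z$ on $B(v,\theta)$. If adjacent nodes outside $X$ had $h(u)\le\ell<h(v)$, then $f_\ell(v)-f_\ell(u)>(x_u+x_v)/2$, which is impossible.

Next, suppose $g$ is admissible for $b+1$. We claim that $2(\sqrt g+\sqrt3)^2$ is admissible for $2^b$. Write $\rho=2r+2s$ with $r,s>0$. Delete all nodes with $x_v>s$, so that surviving neighbors are within distance $s$. Let $y_u\in\{0,\dots,b\}$ be the least $j$ such that $z(B(u,r+s))$ lies in one dyadic block $\{t2^j,\dots,(t+1)2^j-1\}$. Apply the hypothesis to $y$, on the whole graph and with radius $r$, and delete the resulting set as well.

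Consider a remaining component $\kappa$, with label $j$. For each $v\in\kappa$ there are $u,u'\in B(v,r)$ with $y_u\le j\le y_{u'}$. Since $B(v,s)\subseteq B(u,r+s)$, the values of $z$ at $v$ and at its surviving neighbors lie in one block of size $2^j$. Hence $z(\kappa)$ lies in a single such block $D$. If $j=0$, label $\kappa$ with this value.

If $j>0$, then $z(B(v,2r+s))$ is not contained in either half of $D$, because it contains $z(B(u',r+s))$. The interval it spans therefore contains one of three values: $\min D$, $\max D$, or the largest element of the lower half of $D$. Let $z'_v$ be such a value. Apply the case $m=3$ to $z'$ on $\kappa$, with radius $s$. The label given to $v$ lies in the interval spanned by $z(B(v,2r+2s))$, as required. In all, $v$ is deleted with probability at most $x_v(g/r+3/s)$. Taking $r/s=\sqrt{g/3}$ proves the claim.

Starting from $m=3$, after $t$ applications we have a number $O(2^t)$ that is admissible for a tower of twos of height $t-O(1)$. So $O(2^{\log^*n})$ is admissible for $n$. Apply this with $\rho=1/8$ to the values $\min\{z_j:j\in B(v,1/8)\}$. For $u,v$ in one component we get $z_u\ge h(u)=h(v)\ge\min\{z_j:j\in B(v,1/4)\}$. \qed
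\end{proof}

A \emph{flow} is an assignment of nonnegative weights to directed simple paths, where a path may consist of one node. The \emph{load} on a node is the total weight of the paths containing it. In the next lemma, each inoculated node sends its bill to the least burdened players it can reach. The proof is a market with equal budgets, in the spirit of Hylland and Zeckhauser \cite{Hylland}.

\begin{lemma}\label{Le:market}
Let $I^*\subseteq V$ and $K\ge1$. There are lengths $x$ with $\sum_uC_ux_u=C(I^*)/K$ and a flow from $I^*$, in which each $v\in I^*$ sends $C_v$, such that
\begin{enumerate}
\item the load on each node $u$ is at most $(K+1)C_u$;
\item if $L_iz_i$ denotes the total flow ending at $i$, then every flow path from $v$ to $i$ satisfies $z_i\le\min\{z_j:j\in B(v,1/4)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $I^*\neq\emptyset$. Let $x(P)$ be the total length of the nodes of a path $P$ other than its first. Let $\ell_u(f)$ be the load that a flow $f$ puts on $u$, not counting paths that start at $u$. The pairs $(f,x)$ with the prescribed supplies and the prescribed value of $\sum C_ux_u$ form a compact convex set.

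At such a pair, define $z$ from $f$. Call a path $P$ from $v$ to $i$ \emph{acceptable} if $x(P)\le1$ and $z_i\le z_j$ for every $j$ reached from $v$ by a path $P'$ with $x(P')<1$. This is a closed condition on $(f,x)$. Each $v$ has an acceptable path, obtained by minimizing $z_i$ subject to $x(P)\le1$.

Map $(f,x)$ to the set of pairs $(f',x')$ in which $f'$ uses only acceptable paths and $x'$ maximizes $\sum_ux'_u\ell_u(f)$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At a fixed point,
\[
\frac{C(I^*)}{K}\max_u\frac{\ell_u(f)}{C_u}=\sum_ux_u\ell_u(f)=\sum_Pf_P\,x(P)\le C(I^*),
\]
which gives the first property. The second holds because a shortest path $P'$ from $v$ to a node of $B(v,1/4)$ has $x(P')\le1/2$. \qed
\end{proof}

\begin{theorem}\label{Th:exist}
For every $0<\varepsilon\le1$, every cost-sharing inoculation game on $n$ nodes has an $O(2^{\log^*n}/\varepsilon)$-strong equilibrium of social cost at most $(1+\varepsilon)\OPT$.
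\end{theorem}
\begin{proof}
Let $I^*$ be an optimal set. Put $\delta=\varepsilon/14$ and $K=g/\delta$.

\medskip\noindent\emph{The inoculated set.}
Take $x$, $z$ and the flow from Lemma~\ref{Le:market}. Apply Lemma~\ref{Le:cut}, and fix an outcome $X_0$ with $C(X_0)\le\delta\,\OPT$. For $i\notin X_0$, let $h_i$ be $\delta$ times the minimum of $z$ on the component of $i$ in $\G_{X_0}$. Put $h_i=0$ on $X_0$. Then
\begin{equation}\label{eq:h}
\sum_iL_ih_i\le\delta\,\OPT,\quad\text{and}\quad\delta z_i\le h_v\ \text{ for each flow path from $v\notin X_0$ to $i$.}
\end{equation}

Choose $X\supseteq X_0$ to minimize $C(X)+\sum_iL_i\min(k_i(X),h_i)$, and put $r_i=\min(k_i(X),h_i)$. Comparison with $X_0$ gives $C(X)\le2\delta\,\OPT$. Comparison with $X\cup J$ gives
\begin{equation}\label{eq:X}
\sum_iL_i\bigl(r_i-k_i(X\cup J)\bigr)^+\le C(J)\qquad\text{for all }J.
\end{equation}

The inoculated set will be a set $I\supseteq X$ minimizing
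\[
\Psi(I)=C(I)+C(I\setminus I^*)+\sum_iL_i\max(k_i(I),h_i).
\]
We have $\cost(I)+C(I\setminus I^*)\le\Psi(I)\le\Psi(I^*\cup X)\le(1+5\delta)\OPT$. Hence $\cost(I)\le(1+\varepsilon)\OPT$. Since $\cost(I)\ge\OPT$, we also have $C(I\setminus I^*)\le5\delta\,\OPT$. Thus $W=(I\cap I^*)\setminus X$ satisfies
\begin{equation}\label{eq:W}
C(W)+Z(I)\ge(1-7\delta)\OPT\ge\OPT/2 .
\end{equation}

For $J\subseteq V$ let $D_J=\{v\in I\setminus(X\cup J):k_v(J)\le h_v\}$. We claim that
\begin{equation}\label{eq:I}
C(D_J)+\sum_iL_i\bigl(k_i(I)-r_i-k_i(J)\bigr)^+\le2C(J\setminus I).
\end{equation}
The set $U=\{v\notin X\cup J:k_v(X\cup J)\le h_v\}$ contains $D_J$. It is a union of components of $\G_{X\cup J}$, because $h$ is constant on these. Replace $I$ by $I'=(I\cup J)\setminus U$. The first two terms of $\Psi$ together increase by at most $2C(J\setminus I)-C(D_J)$. We have $k_i(I')\le h_i$ for $i\in U$, and $k_i(I')=k_i(I\cup J)$ for $i\notin U$. So $\max(k_i,h_i)$ decreases by at least $(k_i(I)-h_i-k_i(J))^+$. Here $h_i$ can be replaced by $r_i$, since $r_i<h_i$ implies $k_i(I)\le k_i(X)=r_i$. Now $\Psi(I')\ge\Psi(I)$ gives (\ref{eq:I}).

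\medskip\noindent\emph{Secure charges.}
Consider a vector $b\ge0$ together with partial payments $p^i_j\ge0$ for $j\in I$. Call the pair $(b,p)$ \emph{$\lambda$-secure} if
\[
\sum_i\bigl(b_i-L_ik_i(J)-p^i(J)\bigr)^+\le\lambda\,C(J\setminus I)\qquad\text{for all }J.
\]
Call a flow \emph{good} if its paths end in $I\setminus X$, each node $u$ has load at most $C_u$, and the total amount $b_i$ sent by $i$ is at most $L_ih_v$ whenever $i$ sends flow to $v$. Given a good flow, let $p^i_j$ be the weight of the paths from $i$ that contain $j\in I$. Then $\sum_ip^i_j\le C_j$.

This pair $(b,p)$ is $3$-secure. Indeed, suppose $i$ has a positive term, so that $L_ik_i(J)<b_i$. Its paths that meet $J\cap I$ have total weight at most $p^i(J)$. A path from $i$ that avoids $J$ ends at a node $v$ with $k_v(J)=k_i(J)\le h_v$, so it ends in $D_J$. All its other paths meet $J\setminus I$. The sum of the positive terms is therefore at most $C(D_J)+C(J\setminus I)$, and (\ref{eq:I}) applies.

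We now construct four secure pairs. The first three account for each node's risk of infection. The fourth ensures that the total charge is large.

\medskip\noindent\emph{First pair.}
By (\ref{eq:I}), the vector $b_i=L_i(k_i(I)-r_i)^+$ is $2$-secure with no payments.

\medskip\noindent\emph{Second pair.}
Put $\beta_i=L_ir_i/2$ and $T(J)=\{i:k_i(X\cup J)<r_i/2\}$. This set is disjoint from $X$ and grows with $J$, and (\ref{eq:X}) gives $\beta(T(J))\le C(J)$. Choose $Y\subseteq V\setminus I$ to maximize $\beta(T(I\cup Y))-2C(Y)$, and let $T_0=T(I\cup Y)$. Comparison with $Y\cup(J\setminus I)$ gives
\[
\beta(T(J)\setminus T_0)\le2C(J\setminus I).
\]
Hence the vector that equals $\beta_i$ outside $T_0$ and $0$ on $T_0$ is $2$-secure with no payments.

\medskip\noindent\emph{Third pair.}
We claim that the nodes $i\in T_0$ can simultaneously send $\beta_i/4$ to $I\setminus X$ inside $\G_X$, with node capacities $C_u$. Let $S\subseteq V\setminus X$, let $R$ be the union of the components of $\G_{X\cup S}$ that do not meet $I$, and let $T_1=T_0\cap(S\cup R)$. By the max-flow min-cut theorem it suffices to prove $\beta(T_1)\le4C(S)$.

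After deleting $X\cup S\cup(Y\cap R)$, every component inside $R$ avoids $I\cup Y$. So $T_1\subseteq T(S\cup(Y\cap R))$, and
\[
\beta(T_1)\le C(S)+C(Y\cap R).
\]
Now let $Y'=(Y\setminus R)\cup(S\setminus I)$. A component of $\G_{I\cup Y'}$ that is not inside $R$ is disjoint from $R$, and so avoids $I\cup Y$. Hence $T_0\setminus R\subseteq T(I\cup Y')$, and the choice of $Y$ gives
\[
C(Y\cap R)\le C(S)+\beta(T_1)/2 .
\]
These two inequalities prove the claim.

Stop each path at its first node in $I$. A path from $i$ to $v$ stays in $\G_X$, so $h_v=h_i\ge r_i$, and the flow is good. We obtain a $3$-secure pair with $b_i=p^i(V)=\beta_i/4$ on $T_0$.

\medskip\noindent\emph{Fourth pair.}
Take the paths of Lemma~\ref{Le:market} that start in $W$, reverse them, and divide their weights by $K+1$. Since $K+1\ge1/\delta$, this flow is good by (\ref{eq:h}). Its total load on $I$ is at most $C(I)\le2\,\OPT$. Discard the paths with more than $8(K+1)$ nodes in $I$. This loses weight at most $\OPT/(4(K+1))$, and leaves a $3$-secure pair with
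\[
p^i(V)\le8(K+1)b_i,\qquad\sum_ib_i\ge\frac{C(W)-\OPT/4}{K+1}.
\]

\medskip\noindent\emph{The payments.}
From now on let $(b,p)$ be one tenth of the sum of the four pairs. Since $y\mapsto y^+$ is increasing and subadditive, and $2+2+3+3=10$, this pair is $1$-secure. It satisfies $\sum_ip^i_j\le C_j$ and $p^i(V)\le8(K+1)b_i$. The first three pairs contribute at least $L_ik_i(I)/80$ to $b_i$. Using $K+1\ge8$ and (\ref{eq:W}), we get
\[
b(V)\ge\frac{Z(I)}{80}+\frac{C(W)-\OPT/4}{10(K+1)}\ge\frac{\OPT}{40(K+1)} .
\]
Divide the unpaid part of each inoculation in proportion to $b$:
\[
a^i_j=p^i_j+\frac{b_i}{b(V)}\Bigl(C_j-\sum_up^u_j\Bigr)\quad(j\in I),\qquad a^i_j=0\quad(j\notin I).
\]
This profile inoculates $I$ without waste, so its social cost is $\cost(I)$. Moreover
\[
c_i\le80b_i+8(K+1)b_i+80(K+1)b_i .
\]
Take $\alpha=80+88(K+1)=O(g/\varepsilon)$. Then $c_i/\alpha\le b_i$ and $a\ge p$, so $1$-security implies (\ref{eq:criterion}). \qed
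\end{proof}

Note that $n$ enters the bound only through Lemma~\ref{Le:cut}. If $\G$ has no $K_r$ minor, then for any edge lengths it has a random partition into sets of diameter at most $1/4$ that splits each ball of radius $s$ with probability $O(rs)$ \cite{Abraham}. Putting $v$ in $X$ when $B(v,x_v)$ is split proves that lemma with $g=O(r)$. On these graphs Theorem~\ref{Th:exist} therefore holds with the factor $O(r/\varepsilon)$, and on planar graphs with $O(1/\varepsilon)$.

\section{A Lower Bound}
We now construct games with no $\alpha$-strong equilibrium for a given constant $\alpha$. Any affordable outcome in these games contains many inoculations. However, the players can be divided at random into coalitions that buy few new inoculations, and that seldom need the ones their own members were paying for. Auxiliary notation from the previous section is no longer in use.

Fix an integer $D\ge2$, and put
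\[
\gamma=2^DD^3,\qquad A_j=2^{D-j}D\gamma^2\quad(1\le j\le D).
\]
Let $q$ be the least power of two with $q\ge8A_1^2$, and let $Q$ be the cube graph on $\{0,1\}^q$. Let $H\subseteq Q$ consist of the $2q$ words of the first-order Reed--Muller code. The coordinates of a random word of $H$ are uniform and pairwise independent.

A \emph{slot} of group $j$ is a triple $\sigma=(j,c,o)$ with $c\in H$ and $o\in\{0,\dots,A_j-1\}$. Its \emph{width} is $A(\sigma)=A_j$. It divides $Q$ into \emph{slabs} according to the index $\lfloor(|x-c|+o)/A_j\rfloor$, where $|x-c|$ is Hamming distance. An edge of $Q$ \emph{renews} $\sigma$ if its ends lie in different slabs. Number the slots $1,\dots,N$ in order of their groups, so that the widths are nonincreasing. Then $N=2^{O(D)}$.

For $p:Q\to[0,\infty)$ and a directed edge $(x,x')$, let $\nabla_\sigma p(x,x')$ equal $p(x)$ if the edge renews $\sigma$, and $(p(x)-p(x'))^+$ otherwise.

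\begin{lemma}\label{Le:slots}
The slots have the following properties.
\begin{enumerate}
\item Each edge renews a fraction $1/A_j$ of the slots of group $j$.
\item Each walk of at most $\gamma^3$ edges renews at most a fraction $4/D$ of the slots of each group.
\item For every $\sigma$ and $p$, a uniformly random directed edge satisfies
\[
\E\,\nabla_\sigma p(x,x')\ge\frac{\E\,p(x)}{4A(\sigma)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first property follows by averaging over $o$.

For the second, choose $c$ at random. The change in $|x-c|$ between the start and any fixed point of the walk is a sum of at most $\gamma^3$ pairwise independent signs. Its second moment is thus at most $\gamma^3$. Over the at most $\gamma$ times that are positive multiples of $\gamma^2$, the largest absolute change has expectation at most $\sqrt{\gamma\cdot\gamma^3}=\gamma^2$. Over all times it has expectation at most $2\gamma^2$. So the range of $|x-c|$ has expected length at most $4\gamma^2$. Averaging over $o$, the walk leaves its slab with probability at most $4\gamma^2/A_j\le4/D$.

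For the third, decompose $p$ into level sets and split these into slabs. It then suffices to show that at least $q|U|/(4A)$ edges leave any subset $U$ of one slab, where $A=A(\sigma)$. The slab corresponds to an interval of $A$ consecutive values of $|x-c|$. Let $u$ be an end of this interval farthest from $q/2$, and put $\psi(x)=(|x-c|-u)^2$. For $x$ in the slab, with $t=|x-c|$,
\[
\sum_{x'\sim x}\bigl(\psi(x')-\psi(x)\bigr)=q+2(t-u)(q-2t)\ge q/2 .
\]
Indeed, the term $2(t-u)(q-2t)$ is nonnegative unless the interval contains $q/2$, and in that case it is at least $-4A^2$. Sum over $x\in U$. Edges inside $U$ cancel, and each edge leaving $U$ contributes at most $2A$. \qed
\end{proof}

Define a graph $\Gamma_M$ whose nodes are the pairs $v=(x,y)$, with $x\in Q$ and integers $1\le y_1<\dots<y_N\le M$. Join $(x,y)$ to $(x',y')$ if $xx'$ is an edge of $Q$ and $y_\sigma=y'_\sigma$ for every slot that $xx'$ does not renew.

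The \emph{window} of $v$ is the set $\{y_1,y_1+1,\dots,y_N\}$. For a label $\ell$ in the window, put $\rho_v(\ell)=1/A(\sigma)$, where $\sigma$ is the last slot with $y_\sigma\le\ell$. Thus $1/A_1\le\rho_v(\ell)\le1$. For a distribution $\mu$ on the window, $\rho_v(\mu)$ denotes the mean of $\rho_v$. Total variation distance is denoted $\TV$.

The next lemma says that labels chosen from the windows must often differ across edges, and more often if they lie high in their windows. Its use of Ramsey's theorem follows Alon et al.\ \cite{Alon}.

\begin{lemma}\label{Le:ramsey}
For some $M$ there is a connected subgraph $\Gamma$ of $\Gamma_M$, with a nonempty edge set $E$ and positive integer weights $\pi_e$, such that
\[
\sum_{uv\in E}\pi_{uv}\bigl(\rho_u(\mu_u)+\rho_v(\mu_v)\bigr)\le20\sum_{uv\in E}\pi_{uv}\TV(\mu_u,\mu_v)
\]
for all distributions $\mu_v$ on the windows. Both $M$ and the weights are bounded by a tower of twos of height $O(N)$.
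\end{lemma}
\begin{proof}
Fix distributions $\mu_v$ at all nodes of $\Gamma_M$, and let $\delta=1/(10NA_1)$. Color each $(N+1)$-subset of $\{1,\dots,M\}$ by the list of numbers $\lfloor\mu_{(x,y)}([1,z])/\delta\rfloor$. Here $x$ runs over $Q$, $z$ runs over the subset in increasing order, and $y$ consists of its other $N$ elements.

By \cite{Erdos}, every coloring of $s$-subsets with $k$ colors has a homogeneous set of size $t$, for a suitable $M$ with $\log^*M=O(s+\log^*(kt))$. So an $M$ of the stated size, independent of $\mu$, gives a homogeneous set $t_0<\dots<t_{4N}$.

For $x\in Q$, let $b_\sigma(x)\in\{0,1\}$ be the parity of its slab index for $\sigma$, and put $y_\sigma(x)=t_{4\sigma-3+2b_\sigma(x)}$. The nodes $(x,y(x))$ form a copy of $Q$ in $\Gamma_M$, and we refer to them simply as $x$. The intervals
\[
\Delta_{\sigma,b}=(t_{4\sigma-4+2b},\,t_{4\sigma-2+2b}]
\]
partition $(t_0,t_{4N}]$. The two endpoints of $\Delta_{\sigma,1-b_\sigma(x)}$ have the same position relative to $y(x)$. By homogeneity, this interval has $\mu_x$-measure at most $\delta$. Putting $p_\sigma(x)=\mu_x(\Delta_{\sigma,b_\sigma(x)})$, we obtain for each edge $xx'$
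\[
\TV(\mu_x,\mu_{x'})\ge\sum_\sigma\nabla_\sigma p_\sigma(x,x')-N\delta,
\qquad
\rho_x(\mu_x)\le\sum_\sigma\frac{p_\sigma(x)}{A(\sigma)}+N\delta .
\]
Average over directed edges and use Lemma~\ref{Le:slots}(3):
\[
4\,\E\,\TV(\mu_x,\mu_{x'})\ge\E\,\rho_x(\mu_x)-5N\delta\ge\tfrac12\,\E\,\rho_x(\mu_x).
\]
Hence some edge $uv$ satisfies $\rho_u(\mu_u)+\rho_v(\mu_v)\le16\,\TV(\mu_u,\mu_v)$. On that edge the quantity
\[
F_{uv}(\mu)=20\,\TV(\mu_u,\mu_v)-\rho_u(\mu_u)-\rho_v(\mu_v)
\]
is at least $1/(2A_1)$.

Each $F_e$ is continuous and convex in $\mu$. By the minimax theorem, some distribution $\nu$ on the $m$ edges of $\Gamma_M$ has $\sum_e\nu_eF_e(\mu)\ge1/(2A_1)$ for all $\mu$. Put $\pi_e=\lceil8A_1m\nu_e\rceil$. Since $F_e\ge-2$, we have $\sum_e\pi_eF_e(\mu)\ge2m$ for all $\mu$. The minimum of this sum splits over the components formed by the edges of positive weight. Let $\Gamma$ be a component whose minimum is positive. \qed
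\end{proof}

We pass to the mod~$2$ homology cover of $\Gamma$, whose cuts were used for embedding problems in \cite{Arzhantseva}. Take all pairs $(v,\xi)$ with $v$ a node of $\Gamma$ and $\xi\subseteq E$. For each edge $e=vv'$, join $(v,\xi)$ to $(v',\xi\mathbin\triangle\{e\})$. Let $\tilde\Gamma$ be one component of this graph, and call its nodes \emph{sites}. Sites and edges inherit their coordinates, weights and renewals from $\Gamma$. Let $\Pi$ be the total edge weight of $\tilde\Gamma$; there are at most $2\Pi$ sites. We need two facts.

\begin{enumerate}
\item[(A)] For any two sites there is a simple path $P$ in $\Gamma$ joining their projections, such that every walk between the sites passes over every edge of $P$. This is because the edges used an odd number of times by the projected walk always form the same set $\xi\mathbin\triangle\xi'$, and that set contains such a path (possibly with no edges).
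\item[(B)] Give each site $v$ a label $h(v)$ in its window, and write $\rho(v)=\rho_v(h(v))$. Then, with sums over edges of $\tilde\Gamma$,
\[
\sum_{uv}\pi_{uv}\bigl(\rho(u)+\rho(v)\bigr)\le20\sum_{uv:\,h(u)\ne h(v)}\pi_{uv}.
\]
To see this, apply Lemma~\ref{Le:ramsey} to the distributions of $h$ on the fibers. All fibers have the same size, and the edges above an edge of $\Gamma$ form a perfect matching between two fibers. The fraction of these edges with different labels at their ends is at least the total variation distance.
\end{enumerate}

\begin{theorem}\label{Th:lower}
There is a constant $c_0>0$ such that, for infinitely many $n$, some cost-sharing inoculation game on $n$ nodes has no $\alpha$-strong equilibrium with $\alpha<c_0\log\log^*n$. In these games $C_v=1$ and $w_v=1/n$ for all $v$, but the losses are not uniform.
\end{theorem}
\begin{proof}
Let $R=100D\Pi^2$. Replace each site $v$ by a clique $K_v$ of $R^{2y_1(v)}$ nodes. Replace each edge $uv$ of $\tilde\Gamma$ by $\pi_{uv}$ \emph{connectors}, each adjacent to all of $K_u\cup K_v$. The resulting graph is connected, and its size $n$ satisfies $\log^*n=O(N)=2^{O(D)}$. Give each connector loss $1/R$, and each node of $K_v$ loss
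\[
nR^{-2y_1(v)-2y_N(v)-1}.
\]
If $K_v$ lies in a component all of whose cliques $K_u$ have $y_1(u)\le y_N(v)$, that component has at most $3\Pi R^{2y_N(v)}$ nodes. The total expected loss of $K_v$ is then at most $3\Pi/R$. In particular, inoculating all connectors shows that $\OPT\le2\Pi$.

Suppose there is an $\alpha$-strong equilibrium with $\alpha\le D$, and let $I$ be its inoculated set. It suffices to prove $\alpha\ge D/71$.

\medskip\noindent\emph{The equilibrium defines a labelling.}
By Theorem~\ref{Th:criterion} the social cost is at most $2D\Pi$, so at least half of each clique is outside $I$. Call an edge of $\tilde\Gamma$ \emph{closed} if all its connectors are in $I$, and \emph{open} otherwise. If an open path joined sites with $y_1(u)>y_N(v)$, the expected loss of $K_v$ would be at least $R/4>2D\Pi$. So
\[
h(v)=\max\{y_1(u):u\text{ is reachable from $v$ by open edges}\}
\]
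lies in the window of $v$. Edges whose ends have different labels are closed. Fact (B) and the bound $\rho\ge1/A_1$ give
\begin{equation}\label{eq:many}
\sum_{uv}\pi_{uv}\bigl(\rho(u)+\rho(v)\bigr)\le20|I|,\qquad\Pi\le10A_1|I| .
\end{equation}
In particular $|I|\ge1$.

\medskip\noindent\emph{Random coalitions.}
Choose a group $j$ uniformly, and a slot $\sigma$ uniformly from that group. Independently, \emph{mark} each edge of $\Gamma$ with probability $\eta=1/(DA_1)$, together with all edges above it. For each label $\ell$, put
\[
S_\ell=\{v:y_\sigma(v)=\ell\},\qquad U_\ell=S_\ell\cup\{v:h(v)\le\ell\}.
\]
From the subgraph of $\tilde\Gamma$ induced by $U_\ell$, delete the marked edges that have both ends in $S_\ell$. For each resulting component $B$ that meets $S_\ell$, consider the coalition formed by the cliques of $B\cap S_\ell$. Let $J_{\ell,B}$ be the set of connectors on the edges of $\tilde\Gamma$ leaving $B$.

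Each clique $K_v$ belongs to exactly one of these coalitions. Write $B_v$ and $J_v$ for the corresponding sets. Every $u\in B_v$ has $y_1(u)\le y_\sigma(v)\le y_N(v)$, so the expected loss of $K_v$ under $J_v$ is at most $3\Pi/R$. Apply (\ref{eq:criterion}) to each $J_{\ell,B}$, keep only the terms of its coalition, and add. Each connector has $c_i/\alpha\le1/R$, since it could pay nothing. We obtain
\begin{equation}\label{eq:sum}
\frac{|I|}{\alpha}\le\sum_i\frac{c_i}{\alpha}\le\frac{7\Pi^2}{R}+\sum_{\ell,B}|J_{\ell,B}\setminus I|+\sum_v\sum_{i\in K_v}\bar a^i(J_v).
\end{equation}
It remains to bound the expectations of the last two sums.

\medskip\noindent\emph{New inoculations.}
An edge leaving $B$ either was deleted or leaves $U_\ell$. A marked edge is deleted for at most one $\ell$, and then borders at most two components. Deleted edges therefore contribute at most $2\eta\Pi\le20|I|/D$ in expectation.

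Now let $vu$ be an edge with $v\in B$ and $u\notin U_\ell$. If it is closed, it contributes nothing. If it is open, then $h(v)=h(u)>\ell$, so $v\in S_\ell$. Thus $(\ell,B)$ is determined by $v$, and the edge renews $\sigma$. Also $y_\sigma(v)<h(v)$, which implies $1/A_j\le\rho(v)$. By Lemma~\ref{Le:slots}(1), for a given directed edge $vu$ this has probability at most
\[
\frac1D\sum_{j:\,1/A_j\le\rho(v)}\frac1{A_j}\le\frac{2\rho(v)}{D}.
\]
By (\ref{eq:many}), these edges contribute at most $40|I|/D$ in expectation.

\medskip\noindent\emph{Retained payments.}
Fix a site $v$ and a directed edge $uu'$ of $\tilde\Gamma$, and write $\ell=y_\sigma(v)$. We claim that
\[
\Pr[u\in B_v,\ u'\notin B_v]\le5/D .
\]
Let $P$ be the path given by fact (A) for $v$ and $u$.

Suppose $P$ has at least $\gamma^3$ edges. By Lemma~\ref{Le:slots}(2), except with probability $4/D$, none of its first $\gamma^3$ edges renews $\sigma$. All their ends then have $y_\sigma=\ell$. If one of these edges is marked, every edge above it is deleted, and $u\notin B_v$ by (A). The probability that none is marked is $(1-\eta)^{\gamma^3}\le1/(\eta\gamma^3)\le1/D$.

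Suppose instead that $P$ has fewer than $\gamma^3$ edges. Apply Lemma~\ref{Le:slots}(2) to $P$ followed by the projection of $uu'$. Except with probability $4/D$, both $u$ and $u'$ lie in $S_\ell$. The edge can then leave $B_v$ only if it is marked, which has probability $\eta\le1/D$. This proves the claim.

Each connector therefore lies in $J_v$ with probability at most $10/D$. The payments $\bar a$ add up to $|I|$, so the last sum in (\ref{eq:sum}) has expectation at most $10|I|/D$. Finally, $7\Pi^2/R\le|I|/D$. Taking expectations in (\ref{eq:sum}) gives $|I|/\alpha\le71|I|/D$. \qed
\end{proof}

Let $\alpha(n)$ be the infimum of the factors $\alpha$ for which every game on at most $n$ nodes has an $\alpha$-strong equilibrium. The construction works for every $D$, so Theorems~\ref{Th:exist} and~\ref{Th:lower} place $\alpha(n)$ between $\Omega(\log\log^*n)$ and $O(2^{\log^*n})$. We have not determined its exact dependence on $\log^*n$, nor whether it remains unbounded when restricted to the uniform model. Note also that Theorem~\ref{Th:exist} is an existence result: its proof starts from an optimal set and does not give a polynomial-time algorithm.

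\end{document}
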